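# Time-delay Induced Lie Brackets: What a Single Noise Source Can and Cannot Generate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar i.i.d. noise sequence with finite moments of all orders drives a control-affine system through a tapped delay line and a zero-order hold. We ask which Lie brackets such inputs generate, in probability on finite horizons and for all smooth vector fields at once. With a bounded number of delays, every combination of brackets of a given length $2\le n\le5$ is generated if the $n$-th cumulant of the noise is nonzero. For $n\ge6$ no noise has this property. If the noise takes at least three values and its $n$-th cumulant is nonzero, exactly the brackets $\mathrm{ad}_a^{n-1}b$ remain. Gaussian noise yields only combinations of brackets of length two and of brackets of two such brackets. With a growing number of delays and state-dependent gains, however, any such noise can add any compactly supported smooth vector field to the drift of a bracket-generating system.

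## I. Introduction

Lie bracket approximation is a basic tool of nonholonomic control and extremum seeking (ES). For the system

$$\dot x=f_0(x)+\sum_{i=1}^m u_i(t)f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

suitably tuned sinusoids add any prescribed combination of iterated brackets of $f_1,\dots,f_m$ to the drift. This is due to Kurzweil and Jarník [2] and to Sussmann and Liu [3], [4]. The inputs do not depend on the vector fields, which makes the method model-free. In ES, brackets of length two give gradient flows [5], and brackets of length three give Newton-type flows [6].

Dimitrieski, Reyer, Belabbas and Ebenbauer [1] proposed to use a noise signal and its delayed copy in place of the sinusoids, starting from

$$x_{k+1}-x_k=w_k-w_{k-1}J(x_k). \tag{2}$$

After adding a momentum state and state-dependent gains, they analyzed a scalar quadratic objective with a two-valued noise. They named higher dimensions and other noise distributions, in particular the Gaussian one, as open directions. Behind these lies a structural question: *how much of Lie bracket approximation survives when the only available signals are delayed copies of one noise?*

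Our main contribution answers this question for a bounded number of delays, apart from cases listed in Section IV. The cumulants of the noise govern the answer, and there is a sharp barrier between lengths five and six. Our second result shows that longer delay lines, combined with state-dependent gains, remove the barrier for every noise.

Brackets of length two are well understood. Delays are known to produce a Lévy area drift [7], as do general stationary sequences [8]. Stochastic ES based on such brackets is developed in [9], using nonlinear interpolations of several Wiener processes. Differenced noise with a state-dependent gain is used for gradient estimation in [10]. Drifts of arbitrary order appear in the approximations of Brownian motion in [11], [12], but there deterministic loops are inserted between the samples. To our knowledge, neither the higher-order brackets generated by linear time-invariant filtering of noise nor the obstructions to them were known.

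Section II states the results, Section III gives examples, and Section IV concludes. The proofs are in the Appendix.

*Notation:* Let $V=\mathbb R^m$, $m\ge2$, with basis $e_1,\dots,e_m$. We compute with formal series in the noncommuting letters $e_i$. The part of degree $j$ of a series $Q$ is $Q^{(j)}$, and $O_j$ denotes terms of degree at least $j$. We write $\mathrm{ad}_ab=[a,b]=ab-ba$, and $\mathcal L_n$ is the span of the brackets of length $n$. Substituting the derivations $f_i$ for the $e_i$ turns a polynomial $Q$ into a differential operator $Q(f)$, which is a vector field if $Q\in\mathcal L_n$.

## II. Problem Statement and Main Results

**Setup 1.**

(a) The noise $(w_k)_{k\in\mathbb Z}$ is real and i.i.d., with mean zero, variance one and finite moments of all orders. Its cumulants are $\kappa_j$.

(b) A *delay line* consists of a period $T>0$ and weights $c=(c_0,\dots,c_N)\in V^{N+1}$. It applies to (1) the input

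$$u(t)=U_k/T\quad\text{for }t\in[kT,(k+1)T),\qquad U_k=\sum_{j=0}^Nc_jw_{k-j}. \tag{3}$$

**Assumption 1.** The vector fields $f_0,\dots,f_m$ are smooth and bounded, with bounded derivatives of all orders.

A sequence of delay lines with $T\to0$ *realizes* a Lie polynomial $P$ if the solutions of (1), (3) converge in probability, uniformly on bounded time intervals, to the solution of

$$\dot{\bar x}=f_0(\bar x)+P(f)(\bar x),\qquad \bar x(0)=x(0). \tag{4}$$

This is required for every $d$, every initial state and all vector fields satisfying Assumption 1. By a cut-off, the convergence then extends to arbitrary smooth fields on any compact interval on which $\bar x$ exists.

Let $\mathcal R_n$ be the set of $P\in\mathcal L_n$ realized by a sequence with bounded $N$. The weights may depend on $T$ in any way. Put $\mathcal E_n=\{\mathrm{ad}_a^{n-1}b: a,b\in V\}$.

**Theorem 1.** *Consider Setup 1 and let $n\ge2$.*

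*(a) If $n\le5$ and $\kappa_n\neq0$, then $\mathcal R_n=\mathcal L_n$.*

*(b) If $n\ge6$, then $\mathcal R_n\ne\mathcal L_n$ for every noise. Each $P\in\mathcal R_n$ is a combination of brackets that contain one fixed vector at least $n-3$ times. If the noise takes at least three values, then $\mathcal R_n\subseteq\mathcal E_n$.*

*(c) If $\kappa_n\ne0$, then $\mathcal E_n\subseteq\mathcal R_n$. If moreover $n\ge6$ and the noise takes at least three values, then $\mathcal R_n=\mathcal E_n$.*

*(d) If $\kappa_4=0$, then $\mathcal R_4=[\mathcal L_2,\mathcal L_2]$. If $n$ is odd and all odd cumulants up to order $n$ vanish, then $\mathcal R_n=\{0\}$. For Gaussian noise, $\mathcal R_n=\{0\}$ unless $n\in\{2,4\}$.*

The threshold has a simple explanation. With weights of size $\varepsilon$, a bracket of length $n$ needs $\varepsilon^{-n}$ steps to act. In that time, centered terms of degree $j$ accumulate to size $\varepsilon^{j-n/2}$ unless they telescope. Degrees one and two can be made to telescope, whereas degree three cannot unless the weights are collinear. The negative statements concern designs valid for all vector fields; a particular system may allow more.

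Under growth conditions, the constructions also control the variance for all time.

**Corollary 1.** *Let the noise be bounded, and let $P$ be realized by the lines constructed for Theorem 1 (a), (c) or (d). Replace Assumption 1 by $|D^jf_i(x)|\le C_j(1+|x|)^{1-j}$ for all $i$ and $j\ge0$. Suppose a smooth function $\mathcal V\ge|x-x^*|^2$ satisfies $|D^j\mathcal V(x)|\le C_j(1+|x|)^{2-j}$ for $j\ge 0$ and $(f_0+P(f))\mathcal V\le-\lambda\mathcal V$ with $\lambda>0$. Then for every $\varepsilon>0$ and all sufficiently small $T$,*

$$\mathbb E|x(kT)-x^*|^2\le2e^{-\lambda kT/2}\,\mathcal V(x(0))+\varepsilon\qquad\text{for all }k\ge0,\ x(0)\in\mathbb R^d.$$

In the second theorem the number of delays may grow, while the total delay $NT$ still vanishes.

**Theorem 2.** *Consider any noise as in Setup 1.*

*(a) Every finite sum of Lie polynomials*

$$[Ap,Aq],\qquad A=\mathrm{ad}_{v_1}\cdots\mathrm{ad}_{v_r},\quad r\ge0,\quad p,q,v_i\in V, \tag{5}$$

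*is realized by a sequence of delay lines with $NT\to0$.*

*(b) Suppose Assumption 1 holds and $f_1,\dots,f_m$ together with their iterated brackets span $\mathbb R^d$ at every point. Let $F$ be a compactly supported smooth vector field. Then there are a smooth gain $\Theta:\mathbb R^d\to\mathbb R^{m\times m'}$ and $\mathbb R^{m'}$-valued delay lines with $T\to0$ and $NT\to0$ such that the solutions of (1) with input $\Theta(x)u(t)$ converge in probability, uniformly on bounded intervals, to those of $\dot{\bar x}=f_0(\bar x)+F(\bar x)$.*

The gain $\Theta$ depends on $F$ and the $f_i$, but it is fixed along the sequence.

## III. Examples

Theorem 1 gives the following sets $\mathcal R_n$. The last row is the noise used in [1].

| Noise | $n=2$ | $n=3$ | $n=4$ | $n=5$ | even $n\ge6$ | odd $n\ge7$ |
|---|---|---|---|---|---|---|
| centered exponential | $\mathcal L_2$ | $\mathcal L_3$ | $\mathcal L_4$ | $\mathcal L_5$ | $\mathcal E_n$ | $\mathcal E_n$ |
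| uniform | $\mathcal L_2$ | $0$ | $\mathcal L_4$ | $0$ | $\mathcal E_n$ | $0$ |
| Gaussian | $\mathcal L_2$ | $0$ | $[\mathcal L_2,\mathcal L_2]$ | $0$ | $0$ | $0$ |
| $\pm1$ | $\mathcal L_2$ | $0$ | $\mathcal L_4$ | $0$ | $\mathcal E_n\subseteq\mathcal R_n\ne\mathcal L_n$ | $0$ |

*Gradient flows.* For every noise and every smooth $J:\mathbb R^d\to\mathbb R$, the system

$$\dot x_i=\sqrt{2/T}\,\big[(w_{k-3i}-w_{k-3i-1})-J(x)(w_{k-3i-1}-w_{k-3i-2})\big],\qquad k=\lfloor t/T\rfloor, \tag{6}$$

approximates $\dot{\bar x}=-\nabla J(\bar x)$, by Proposition 1 and (11) below. Similarly to [13], the pair $(1,J)$ may be replaced by $\sqrt{1+J}\,(\cos\log(1+J),\sin\log(1+J))$, which has the same bracket. For bounded noise, Corollary 1 then gives global practical mean-square convergence for all nonnegative strongly convex quadratic objectives.

*Higher derivatives.* For $f_1=\partial_x$ and $f_2=J\partial_x$ we have $\mathrm{ad}_{f_1}^{n-1}f_2=J^{(n-1)}\partial_x$. Thus $\mathcal E_n$ consists of the brackets that extract derivatives of an objective. By Theorem 1 (c), noise with nonzero skewness gives $J''$, and noise with nonzero excess kurtosis gives $J'''$.

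*Gaussian noise.* In (5), take $v_i=\partial_x$, $p=(x^r/r!)\partial_x$ and $q=J\partial_x$. The result is $J^{(r+1)}\partial_x$. With long delay lines and a polynomial gain independent of $J$, Gaussian noise therefore extracts every derivative.

## IV. Conclusions and Outlook

A bounded number of delayed copies of a suitable noise can replace sinusoids for all brackets of length $n$ exactly when $n\le5$. The brackets that extract derivatives remain available at every length. With long lines and state-dependent gains, every noise suffices for every bracket-generating system.

We have not determined $\mathcal R_n$ exactly for two-valued noise with $n\ge6$, or for $n\ge5$ with $\kappa_n=0$, except as covered by Theorem 1 (d). Theorem 2 gives no bound on the number of delays needed for a given accuracy. These questions remain open.

## V. Appendix

### A. Auxiliary Results

Let $\mathcal F_k=\sigma(w_j:j<k)$ and

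$$S_K=e^{U_0}e^{U_1}\cdots e^{U_{K-1}},\qquad \Sigma=e^{c_0}e^{c_1}\cdots e^{c_N}.$$

The coefficients of $S_K$ are the iterated integrals of the piecewise linear path with increments $U_k$. Padding with zeros, we assume $N\ge m$. Limits and error terms for series are understood degree by degree. The monic orthogonal polynomials of the noise are denoted by $p_i$.

**Lemma 1.** *A sequence of polynomials of bounded degree in the $w_k$ that tends to zero in probability also tends to zero in $L^2$.*

*Proof.* We use Bonami's induction [14] to show $\|Q\|_4\le C_r\|Q\|_2$ for polynomials of degree $r$. Write $Q=Q'+Q''$, where $Q'$ is the average over the last variable $w_l$. Since $\mathbb E[Q'^3Q'']=0$, expanding the fourth power gives $\|Q\|_4^2\le\|Q'\|_4^2+4\|Q''\|_4^2$. Moreover $Q''=\sum_{i=1}^rp_i(w_l)Q_i$ with $\deg Q_i<r$, so $\|Q''\|_4\le C\|Q''\|_2$ by induction on $r$. Repeating this for $Q'$ and using orthogonality gives the bound. The Paley–Zygmund inequality then bounds $\mathbb P(|Q|\ge\|Q\|_2/2)$ away from zero. ∎

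**Lemma 2.** *For each $c$ there are a deterministic series $M=1+O_1$ and a series $\phi_k=\phi(w_{k-1},\dots,w_{k-N})=1+O_1$ with polynomial coefficients such that $\mathbb E\phi_k=1$ and*

$$\mathbb E[e^{U_k}\phi_{k+1}\mid\mathcal F_k]=\phi_kM, \tag{7}$$

$$\mathbb ES_{K+1}=M\,\mathbb ES_K+O_{r+1}\qquad\text{for }K\ge rN. \tag{8}$$

*In any basis of $V$, the coefficient of a word in $M$ or $\phi$ is multilinear in the corresponding coordinate sequences of $c$. Moreover, $M^{(j)}$ is a combination of products of cumulants of total order $j$, with coefficients depending only on $c$, and the coefficient of $\kappa_j$ is $\Sigma^{(j)}$. The normalization $\kappa_2=1$ is not needed.*

*Proof.* For a function $\psi$ of $N$ consecutive samples, put $\mathcal T\psi=\mathbb E[e^{U_0}\psi(w_0,\dots,w_{1-N})\mid\mathcal F_0]$. Let $\mathcal T_0$ be this operator for $c=0$, so that $\mathcal T_0^N=\mathbb E$. In degree $j$, equation (7) reads

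$$(1-\mathcal T_0)\phi^{(j)}+M^{(j)}=h_j,$$

where $h_j$ is determined by lower degrees. Take $M^{(j)}=\mathbb Eh_j$ and $\phi^{(j)}=\sum_{i=0}^{N-1}\mathcal T_0^i(h_j-\mathbb Eh_j)$. This gives (7) and multilinearity.

If $\psi=O_j$, then $\mathcal T^N\psi=\phi\,\mathbb E\psi+O_{j+1}$. Also $\mathcal T(\phi Q)=\phi MQ$ for deterministic $Q$. Starting from $1=\phi+O_1$, we obtain $\mathcal T^{rN}1=\phi Q+O_{r+1}$ for some $Q$. Hence $\mathbb ES_K=\mathbb E\mathcal T^K1=M^{K-rN}Q+O_{r+1}$, which proves (8).

The last claim follows from (8) and the moment–cumulant formula. Indeed, the coefficient of $\kappa_j$ in $\mathbb ES_K^{(j)}$ is the sum of the values of $S_K^{(j)}$ at all unit impulses $w$. For $K\ge N$, increasing $K$ by one adds one complete impulse response, which contributes $\Sigma^{(j)}$. ∎

The next result reduces realizability to algebra.

**Proposition 1.** *Fix $N$ and $P\in\mathcal L_n$, and consider delay lines with $T\to0$.*

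*(a) They realize $P$ if $|c|=O(T^\alpha)$ for some $\alpha>0$ and*

$$M=1+TP+o(T). \tag{9}$$

*(b) If they realize $P$, then $c\to0$, (9) holds, and $S_K\to e^P$ in $L^2$ for $K=\lceil1/T\rceil$.*

*Proof.* (a) We use perturbed test functions [15]. Truncate all series at a degree $r\ge n$ with $(r+1)\alpha>1$. Let $\varphi(t,x)$ be smooth and bounded with bounded derivatives. Put $x_k=x(kT)$ and $\varphi_k=(\phi_k(f)\varphi)(kT,x_k)$.

One period is the unit-time flow of $T(\partial_t+f_0)+U_k(f)$. By Taylor's formula, $\varphi_{k+1}$ equals

$$\big((e^{U_k}\phi_{k+1})(f)\varphi+T(\partial_t+f_0)\varphi\big)(kT,x_k)$$

up to $O(T^2+T|c|+|c|^{r+1})$ times a polynomial in $|w_k|,\dots,|w_{k-N}|$. With (7) and (9) we get

$$\begin{aligned}|\varphi_k-\varphi(kT,x_k)|&\le|c|W_k,\\ \big|\mathbb E[\varphi_{k+1}\mid\mathcal F_k]-\varphi_k-T(\partial_t+f_0+P(f))\varphi(kT,x_k)\big|&\le o(T)W_k,\end{aligned} \tag{10}$$

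where $W_k$ is a fixed polynomial in $|w_{k-1}|,\dots,|w_{k-N}|$.

Choose $\varphi=|x-\bar x(t)|^2/(1+|x-\bar x(t)|^2)$. Then $(\partial_t+f_0+P(f))\varphi\le C\varphi$, so

$$\mathbb E[\varphi_{k+1}\mid\mathcal F_k]\le(1+CT)\varphi_k+o(T)W_k.$$

For $K=O(1/T)$ and $\delta>0$, optional stopping gives

$$\delta\,\mathbb P\Big(\max_{k\le K}\varphi(kT,x_k)\ge\delta\Big)\le o(1)+C|c|\,\mathbb E\max_{k\le K}W_k.$$

The last expectation is $O(K^{1/p})$ for every $p$, so the right side tends to zero. The same bound on maxima controls the motion between sampling times.

(b) On the algebra truncated at degree $r$, take $f_0=0$ and $f_i(S)=Se_i$, cut off outside a large ball, with initial state $1$. Then $\bar x(t)=e^{tP}$, and $x(kT)=S_k$ until the ball is left. Thus $S_1\to1$ and $S_K\to e^P$ in probability, and in $L^2$ by Lemma 1. In particular $|c|^2=\mathbb E|U_0|^2\to0$, so $\mathbb ES_{rN}\to1$. By (8), $M^{K-rN}\to e^P$. Taking logarithms gives (9). ∎

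A line is *closed* if $\sum_jc_j=0$. We describe it by the vertices $\gamma_j=c_0+\dots+c_{j-1}$ of a polygonal loop, or by $\gamma(z)=\sum_j\gamma_jz^j$. Then

$$U_k=X_{k+1}-X_k,\qquad X_k=\sum_j\gamma_jw_{k-j}.$$

After a shift, every finitely supported sequence $\gamma$ arises in this way. By Lemma 2, $M^{(1)}=0$ and

$$\begin{aligned}M^{(2)}&=\kappa_2\Sigma^{(2)},&M^{(3)}&=\kappa_3\Sigma^{(3)},\\ M^{(4)}&=\kappa_4\Sigma^{(4)}+\kappa_2^2G,&M^{(5)}&=\kappa_5\Sigma^{(5)}+\kappa_2\kappa_3H,\end{aligned} \tag{11}$$

where $G$ and $H$ depend only on $\gamma$.

Put $B_l=\sum_j[\gamma_j,\gamma_{j+l}]$, so that $\Sigma^{(2)}=B_1/2$. Define $R_k$ by $e^{R_k}=e^{X_k}e^{U_k}e^{-X_{k+1}}$. Then $R_k=\frac12[X_k,X_{k+1}]+O_3$. Shifting a monomial in time changes it by a telescoping term. Therefore

$$R_k^{(2)}=Z_{k+1}-Z_k+\tfrac12\sum_lB_l\,w_kw_{k+1-l}, \tag{12}$$

where $Z_k$ is a fixed quadratic form in finitely many samples near time $k$. This is an algebraic identity in $w$.

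**Lemma 3.** *If all $B_l$ vanish, then $G=0$. If $\gamma$ is supported in $3\mathbb Z$, then $\Sigma=1$ and, for fixed $N$,*

$$G=\tfrac14\sum_{i<j,\ k\ge1}\big[[\gamma_i,\gamma_j],[\gamma_{i+k},\gamma_{j+k}]\big]+O(|B|^2). \tag{13}$$

*Proof.* In both cases $B_1=0$. We compute $G$ as $M^{(4)}$ for standard Gaussian noise. Since $B_1=0$, the pair $(X_k,X_{k+1})$ is exchangeable. The exchange negates $R_k$, so $\mathbb ER_k=0$.

We have $S_K=e^{-X_0}\big(\prod_ke^{R_k}\big)e^{X_K}$. The parts of the product of degrees two and three are $O(\sqrt K)$ in $L^2$. Its part of degree four is

$$\sum_kR_k^{(4)}+\tfrac12\sum_{k<l}[R_k^{(2)},R_l^{(2)}]+\tfrac12\Big(\sum_kR_k^{(2)}\Big)^2.$$

As $M^{(2)}=M^{(3)}=0$, (8) gives $G=\lim_K\mathbb ES_K^{(4)}/K$. By (12),

$$G=\tfrac18\sum_{k\ge1}\mathbb E\big[[X_0,X_1],[X_k,X_{k+1}]\big]+O(|B|^2).$$

Put $C_k=\sum_i\gamma_i\otimes\gamma_{i+k}$ and $\Psi(a\otimes a',b\otimes b')=[[a,b],[a',b']]$. By Wick's formula, the $k$-th expectation is $\Psi(C_k,C_k)-\Psi(C_{k+1},C_{k-1})$.

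Transposing both arguments negates $\Psi$. If $B=0$, all $C_k$ are symmetric, and so $G=0$. If $\gamma$ is supported in $3\mathbb Z$, then $C_{k+1}$ or $C_{k-1}$ is zero, which gives (13). In that case the loop consists of retraced segments, so $\Sigma=1$. ∎

**Lemma 4.** *For $n\ge2$ and $P\in\mathcal L_n$ there is a loop with $\Sigma=1+P+O_{n+1}$. If $n\ge3$, it can be chosen with all $B_l=0$.*

*Proof.* The first claim is classical: commutators of paths produce brackets of their leading terms, and concatenation produces sums.

For the second, write $P=\sum_l[Q_l,b_l]$ with $b_l\in V$. Apply the first claim in $V\oplus V$, with the $Q_l$ in the first summand and the $b_l$ in the second. This gives loops $\alpha,\beta$ in $V$ such that $s\alpha+t\beta$ has $\Sigma=1+s^{n-1}tP+O_{n+1}$ for all real $s,t$. With $\check\alpha(z)=\alpha(1/z)$, set

$$\varrho=z^{-3L}\check\alpha+z^{-2L}\check\beta+z^{2L}\beta+z^{3L}\alpha,\qquad\gamma=(1+\tfrac12z^L)\varrho.$$

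Since $\varrho(1/z)=\varrho(z)$, we have $\sum_lB_lz^l=[\gamma(1/z),\gamma(z)]=0$.

For large $L$, the loop $\gamma$ is the concatenation of

$$\check\alpha,\quad\tfrac12\check\alpha+\check\beta,\quad\tfrac12\check\beta,\quad\beta,\quad\alpha+\tfrac12\beta,\quad\tfrac12\alpha.$$

Reversing a loop inverts its series. Hence $\Sigma=1+(\frac12-2^{1-n})P+O_{n+1}$. The factor is nonzero for $n\ge3$ and can be absorbed into $P$. ∎

The next lemma is the source of the barrier.

**Lemma 5.** *Let $X,Y$ be the piecewise linear paths produced by two scalar closed lines $\xi(z),\eta(z)$ from a finitely supported sequence $w$. Regard integrals over the whole time axis as polynomials in $w$. Then $\xi$ and $\eta$ are linearly dependent if either*

*(i) $\int X^2dY$ contains no monomials other than cubes $w_i^3$, or*

*(ii) none of $\int X\,dY$, $\int X^2dY$, $\int Y^2dX$ contains a monomial with pairwise distinct indices.*

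*Proof.* Suppose they are independent, and put $t=\eta/\xi$ and $s(z)=z-1/z$. With $D_k=X_{k-1}Y_k-X_kY_{k-1}$, integration along the segments gives

$$\int X\,dY=\tfrac12\sum_kD_k,\qquad\int X^2dY=\tfrac13\sum_k(X_{k-1}+X_k)D_k.$$

Encode $\sum_kw_{k-i}w_{k-j}w_{k-l}$ by the symmetrization of $z_1^iz_2^jz_3^l$, subject to $z_1z_2z_3=1$. Up to a nonzero constant, $\int X^2dY$ is encoded by

$$\Phi=\sum_{\rm cyclic}\xi_1\xi_2\eta_3\,(2s_3-s_1-s_2)=\xi_1\xi_2\xi_3\sum_{i<j}(s_i-s_j)(t_i-t_j), \tag{14}$$

where a subscript $i$ means evaluation at $z_i$. In the same way, $\int X\,dY$ is encoded by $s(z)\big(\xi(z)\eta(1/z)-\xi(1/z)\eta(z)\big)$.

(i) Here $\Phi$ is constant. It vanishes at $(1,1,1)$, so it is zero. Evaluating at $(z,z,z^{-2})$ gives $t(z)=t(z^{-2})$. Comparing the degrees of these rational functions shows that $t$ is constant, a contradiction.

(ii) The polynomial encoding $\int X\,dY$ is constant and vanishes at $z=1$. Hence $t(z)=t(1/z)$. Exchanging $X$ and $Y$ if necessary, assume $t(\infty)$ is finite. Subtracting a multiple of $\xi$ from $\eta$ does not change $\Phi$, so we may assume $t(\infty)=t(0)=0$.

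After a common shift, the extreme exponents of $\xi$ are $0$ and $\ell$, and the exponents of $\eta\ne0$ lie in $[1,\ell-1]$. Substitute $z_2=1/(z_1z_3)$ in (14). The terms containing $\eta_1$ or $\eta_2$ have degree at most $\ell$ in $z_1$. The coefficient of $z_1^{\ell+1}$ is therefore a nonzero multiple of $(z_3-1)\eta(z_3)$. Thus $\Phi$ contains $z_1^{\ell+1}z_2^0z_3^j$ for some $1\le j\le\ell$. Its exponents are distinct, a contradiction. ∎

The last two lemmas serve Theorem 2.

**Lemma 6.** *Let $P_1,\dots,P_I$ have the form (5), with $r=r_1,\dots,r_I$, and fix $\tau,R,\Omega,\varepsilon>0$. There are vectors $\zeta_{lj}\in\mathbb C^m$ and frequencies $\omega_{lj}\ge\Omega$, $0\le j\le r_l$, pairwise at least $\Omega$ apart, with the following property. For all complex functions $z_{lj}$ of $C^1[0,\tau]$ norm at most $R$, the input*

$$u(t)=\sum_{l,j}\mathrm{Re}\big(\zeta_{lj}z_{lj}(t)e^{i\omega_{lj}t}\big)$$

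*keeps the solution of (1) on $[0,\tau]$ within $\varepsilon$ of that of*

$$\dot x=f_0(x)+\sum_lh_l(t)P_l(f)(x),\qquad h_l=\prod_j|z_{lj}|^2. \tag{15}$$

*The choice depends on $f$ only through $d$ and bounds on finitely many derivatives.*

*Proof.* We use the basic averaging estimate [2], [5]. Let $F_0(t,x)$ be bounded and Lipschitz in $x$. Let $\Gamma(t,x)$ be a complex vector field such that $\Gamma$ and $\partial_t\Gamma$ are bounded in $C^2$ with respect to $x$. Then the solutions of

$$\dot x=F_0+\sqrt\omega\,\mathrm{Re}(e^{i\omega t}\Gamma)\qquad\text{and}\qquad\dot x=F_0+\tfrac1{4i}[\Gamma,\bar\Gamma]$$

differ by $O(\omega^{-1/2})$ on $[0,\tau]$, uniformly under these bounds. This follows from two integrations by parts and Gronwall's inequality.

Start from (15) and replace one term at a time, collecting the others in $F_0$. Dropping the index $l$, put $g=z_0\bar z_1\cdots\bar z_r$. The choice $\Gamma=\sqrt2\,g\,A(q+ip)$ gives $\frac1{4i}[\Gamma,\bar\Gamma]=h[Ap,Aq]$. So this term can be replaced by $\sqrt\nu\,\mathrm{Re}(e^{i\nu t}\Gamma)$ with $\nu$ large.

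Next consider a term $\mathrm{Re}(\bar z\,g'e^{i\nu t}[v,Q])$, where $v\in V$ is real, $Q$ is a complex Lie polynomial, and $z,g'$ are functions of time. Since $[v,v]=0$, the field

$$\Gamma=\vartheta g'e^{i\nu t}Q+2i\vartheta^{-1}zv$$

satisfies $\frac1{4i}[\Gamma,\bar\Gamma]=\mathrm{Re}(\bar zg'e^{i\nu t}[v,Q])+O(\vartheta^2)$. Choose $\vartheta>0$ small and then $\omega$ large. The term is thereby replaced by one along $v$, with envelope $z$ and frequency $\omega$, and one along $Q$, with envelope $g'$ and frequency $\omega+\nu$.

After $r$ such steps only terms of degree one remain, with envelopes $z_0,\dots,z_r$. Choosing each new frequency at least $\Omega$ above all earlier ones gives the separation. ∎

**Lemma 7.** *Assume the rank condition of Theorem 2 (b). Let $\mathcal S$ be the real span of the vector fields (5) in which $p,q,v_i$ are combinations of $f_1,\dots,f_m$ with coefficients in $C_c^\infty(\mathbb R^d)$. Then $\mathcal S$ contains every compactly supported smooth vector field.*

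*Proof.* By a partition of unity it suffices to work in a small neighborhood $\mathcal O$ of a point. After a constant change of basis in $V$, there is a linear function $\ell$ such that no $f_i\ell$ vanishes on $\mathcal O$. Let $h\in C_c^\infty(\mathcal O)$. In brackets containing $h$, the other fields may be cut off away from its support. We use

$$[e^{\alpha\ell}X,e^{\beta\ell}Y]=e^{(\alpha+\beta)\ell}\big([X,Y]+\beta(X\ell)Y-\alpha(Y\ell)X\big). \tag{16}$$

We also use that a polynomial in $s$ with values in $\mathcal S$ has all its coefficients in $\mathcal S$.

Let $g,q,v_i\in\{f_1,\dots,f_m\}$. The coefficient of $s$ in $[e^{s\ell}g,he^{-s\ell}g]$ is $-2h(g\ell)g$. Also $h[g,q]=[g,hq]-(gh)q$. Hence $\mathcal S$ contains the space $\mathcal D$ of all $C_c^\infty(\mathcal O)$-combinations of the $f_i$ and $[f_i,f_j]$.

Now put $Y=Aq$, $v_0=e^{s\ell}g$ and $p=he^{-2s\ell}g$. By (16), $[v_0,Ap]=e^{-s\ell}\Xi$ and $[v_0,Y]=e^{s\ell}\Upsilon$, where

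$$\Xi=s^{r+1}\Xi_0+s^r\Xi_1+\cdots,\qquad\Upsilon=[g,Y]-s(Y\ell)g.$$

Here $\Xi_0=-3(-2)^rh\,(g\ell)\prod_i(v_i\ell)\,g$ and $\Xi_1\in\mathcal D$. Therefore $\mathcal S$ contains

$$\big[[v_0,Ap],[v_0,Aq]\big]=[\Xi,\Upsilon]+s(\Xi\ell)\Upsilon+s(\Upsilon\ell)\Xi.$$

Modulo $\mathcal D$, the coefficient of $s^{r+2}$ is $(\Xi_0\ell)[g,Aq]$. As $h$ varies, $\Xi_0\ell$ ranges over all of $C_c^\infty(\mathcal O)$. The brackets $[g,Aq]$ span all brackets of length $r+2$, so the rank condition completes the proof. ∎

### B. Proof of Main Results

**Proof of Theorem 1 (a).** It suffices to find a line with $M=1+P+O_{n+1}$. Multiplying its weights by $\varepsilon$ and taking $T=\varepsilon^n$ then realizes $P$, by Proposition 1. For $n\le4$, apply Lemma 4 to $P/\kappa_n$ and use (11) and Lemma 3.

For $n=5$ we must remove the term $\kappa_3H$ in (11). Let $\kappa_5'=(2^{5/3}-2)\kappa_5\ne0$, and take a loop with $B=0$ and $\Sigma=1+P/\kappa_5'+O_6$. Put $g_k=e^{Z_k}e^{X_k}$. By (12),

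$$g_ke^{U_k}g_{k+1}^{-1}=1+\rho_k,\qquad\rho_k=O_3.$$

Here $g_k$ and $\rho_k$ depend on at most $L$ consecutive samples, for some $L$. If the line is fed with any stationary, finitely dependent sequence with finite moments, then up to degree five

$$\mathbb ES_K=K\,\mathbb E[g_0^{-1}]\,\mathbb E[\rho_0]\,\mathbb E[g_0]+O(1).$$

The slope in $K$ thus depends only on the law of $L$ consecutive samples.

Feed the line with $w_k'=2^{1/3}w_k-w_{k-L}-w_{k-2L}$. Any $L$ consecutive values of $w'$ are i.i.d., with third cumulant zero and fifth cumulant $\kappa_5'$. For a fully i.i.d. sequence with this marginal law, (8), (11) and Lemma 3 show that the slope is $P$. Hence it is $P$ for $w'$ as well. The composition is a longer delay line for $w$. By (8) and induction on the degree, that line has $M=1+P+O_6$. ∎

**Proof of Theorem 1 (b).** Let lines with fixed $N$ realize $P\in\mathcal L_n$, $n\ge6$. Take a singular value decomposition $c=\sum_i\sigma_i\,a_i\otimes y_i$. Here $\sigma_1\ge\sigma_2\ge\cdots$, and the families $a_i\in V$ and $y_i\in\mathbb R^{N+1}$ are orthonormal. Along a subsequence, all $a_i$ and $y_i$ converge. We claim that

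$$\begin{aligned}\sigma_1\sigma_2^2&=o(\sqrt T)&&\text{for every noise,}\\ \sigma_1^2\sigma_2&=o(\sqrt T)&&\text{for noise with at least three values.}\end{aligned} \tag{17}$$

Let $X,Y$ be the paths on $[0,K]$, $K=\lceil1/T\rceil$, that start at zero and are produced by the scalar lines $y_1,y_2$. By Proposition 1 (b), $\sigma_1\to0$, and

$$\sigma_1X_K,\quad\sigma_2Y_K,\quad\sigma_1\sigma_2\!\int\! X\,dY,\quad\sigma_1^2\sigma_2\!\int\! X^2dY,\quad\sigma_1\sigma_2^2\!\int\! Y^2dX$$

tend to zero in $L^2$. If the first claim fails along a subsequence, all five quantities, without their prefactors, have second moments $o(K)$. If the second claim fails, this holds for the first four.

Each quantity is a homogeneous polynomial in $w$. The coefficient of a monomial with indices in $[0,K-1-N]$ is invariant under shifts within this range, independent of $K$, and continuous in $(y_1,y_2)$.

Suppose all exponents $\alpha_i$ of such a monomial are smaller than the number of values of the noise. Then $\prod_ip_{\alpha_i}(w_i)$ is nonzero in $L^2$ and orthogonal to every other monomial of the same degree. Bessel's inequality, applied to its $K-O(1)$ shifts, shows that the coefficient tends to zero.

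In degree one, this says that the limits of $y_1,y_2$ are closed lines. If the first claim fails, they satisfy Lemma 5 (ii). If the second fails, they satisfy Lemma 5 (i). Either conclusion contradicts their orthonormality, which proves (17).

By Lemma 2, the coefficient of $a_{i_1}\cdots a_{i_n}$ in $M$ is $O(\sigma_{i_1}\cdots\sigma_{i_n})$. If at least four letters differ from $a_1$, this is $O(\sigma_1^2\sigma_2^4)=o(T)$, because $n\ge6$. If the noise takes at least three values, two such letters already give $O(\sigma_1^4\sigma_2^2)=o(T)$.

By (9), the corresponding words in the limiting basis do not occur in $P$. This gives both structural claims with $a=\lim a_1$, since a Lie element of degree $n$ with at most one letter other than $a$ has the form $\mathrm{ad}_a^{n-1}b$.

To see that $\mathcal R_n\ne\mathcal L_n$, put $\pi_P(\alpha,\beta)=\langle P,\alpha^{\otimes(n-1)}\otimes\beta\rangle$ for $\alpha,\beta\in V^*$. Expanding the brackets gives

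$$\pi_{\mathrm{ad}_{v_1}\cdots\mathrm{ad}_{v_{n-2}}[a,b]}=\alpha(v_1)\cdots\alpha(v_{n-2})\big(\alpha(a)\beta(b)-\alpha(b)\beta(a)\big). \tag{18}$$

For $P\in\mathcal R_n$, the polynomial $\pi_P$ is divisible by $\alpha(a)^{n-4}$ for some $a\neq0$. For $P=\mathrm{ad}_{e_1}^{n-1}e_2+\mathrm{ad}_{e_2}^{n-1}e_1$ it equals $(\alpha_1^{n-2}-\alpha_2^{n-2})(\alpha_1\beta_2-\alpha_2\beta_1)$, which has no repeated factor. So this $P$ is not in $\mathcal R_n$. ∎

**Proof of Theorem 1 (c).** We may assume that $a,b$ are linearly independent. Let $X$ be the stationary piecewise linear path of the scalar closed line with vertices $\xi_{2i-1}=\xi_{2i}=i$, $1\le i\le n-1$. On $[k,k+1)$ let

$$\dot Y=\sum_{i=1}^{n-1}\lambda_iw_{k-2i+1},\qquad\lambda_i=(-1)^{n-1-i}\binom{n-1}i.$$

On this interval, the coefficient of $w_{k-2i+1}$ in $X_t$ is constantly $i$. The joint cumulant of $\dot Y$ and $j\ge1$ copies of $X_t$ is therefore $\kappa_{j+1}\sum_i\lambda_ii^j$. This is zero for $j<n-1$ and $(n-1)!\,\kappa_n$ for $j=n-1$. By the moment–cumulant formula, $\mathbb E[X_t^j\dot Y]$ has the same values, and $\mathbb E\dot Y=0$.

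Consider the line with path $Xa+Yb$. The part of $S_K$ without $b$ is $e^{(X_K-X_0)a}$. Its mean is eventually constant, so the part of $M$ without $b$ is $1$. The part of $S_K$ linear in $b$ is

$$e^{-X_0a}\Big(\int_0^Ke^{X_t\mathrm{ad}_a}b\;dY_t\Big)e^{X_Ka}.$$

By finite dependence, its mean is $K(\kappa_n\mathrm{ad}_a^{n-1}b+O_{n+1})+O(1)$. By (8), the part of $M$ linear in $b$ is $\kappa_n\mathrm{ad}_a^{n-1}b+O_{n+1}$.

Replacing $(a,b)$ by $(\varepsilon a,\varepsilon^nb/\kappa_n)$ gives $M=1+\varepsilon^{2n-1}\mathrm{ad}_a^{n-1}b+O(\varepsilon^{2n})$. Proposition 1 applies with $T=\varepsilon^{2n-1}$. The equality for $n\ge6$ follows from part (b). ∎

**Proof of Theorem 1 (d).** Suppose $n$ is odd and the odd cumulants up to order $n$ vanish. Then $M^{(n)}=0$ by Lemma 2, so $\mathcal R_n=\{0\}$ by (9).

*Upper bounds for even $n$.* Let $P\in\mathcal R_n$, where either $n=4$ and $\kappa_4=0$, or the noise is Gaussian and $n\ge4$ is even. We show that $\pi_P=0$.

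Let $X,Y$ start at zero, with increments $u_k=\alpha(U_k)$ and $v_k=\beta(U_k)$. Put $\rho=\sum_j\alpha(c_j)$. For $k\ge N$, the number $\theta=\mathbb E[X_{k+1/2}v_k]$ does not depend on $k$. For such $k$ and $|s|\le\frac12$,

$$\mathbb E[X_{k+1/2+s}v_k]=\theta+s\,\mathbb E[u_0v_0],\qquad\mathbb EX_{k+1/2+s}^2=\mathbb EX_{k+1/2}^2+s\rho^2+s^2\,\mathbb Eu_0^2.$$

Proposition 1 (b), in degrees one and two, gives $K\rho^2\to0$ and $K\theta\to0$. In particular, $\mathbb EX_t^2=\rho^2t+O(|c|^2)$ is bounded on $[0,K]$. In both cases under consideration,

$$\mathbb E[X_t^{n-1}v_k]=(n-1)!!\,(\mathbb EX_t^2)^{n/2-1}\,\mathbb E[X_tv_k].$$

Up to $O(|\theta|+\rho^2)$, this is an odd function of $s=t-k-\frac12$. The first $N$ steps contribute $O(|c|^n)$. Hence $\mathbb E\int_0^KX^{n-1}dY\to0$, that is, $\pi_P=0$.

For Gaussian noise and $n\ge6$, part (b) and (18) now give $P=0$.

For $n=4$, the map $v_1v_2\otimes a\wedge b\mapsto\mathrm{ad}_{v_1}\mathrm{ad}_{v_2}[a,b]$ sends $\mathrm{Sym}^2V\otimes\Lambda^2V$ onto $\mathcal L_4/[\mathcal L_2,\mathcal L_2]$. By (18), its composition with $\pi$ is the second map of the exact Koszul sequence

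$$V\otimes\Lambda^3V\to\mathrm{Sym}^2V\otimes\Lambda^2V\to\mathrm{Sym}^3V\otimes V.$$

The image of the first map is sent to zero by the Jacobi identity. Hence $P\in[\mathcal L_2,\mathcal L_2]$.

*Realization of $[\mathcal L_2,\mathcal L_2]$.* The elements $[[a,q],[a,p]]$ span this space. Indeed, for a functional $\lambda$ annihilating them, the form $\lambda([[v_1,v_2],[v_3,v_4]])$ is alternating. It also changes sign under the even permutation $(13)(24)$, so it is zero.

Write $P=\sum_l[[a_l,q_l],[a_l,p_l]]$ and put $d_l=3\cdot100^l$. Take the loop whose only nonzero vertices are

$$\gamma_{\pm d_l}=a_l,\qquad\gamma_{\pm10d_l}=p_l,\qquad\gamma_{8d_l}=\vartheta q_l.$$

For $\vartheta=0$ it is symmetric in time, so $B=0$ and $G=0$. In general $B=O(\vartheta)$.

A term of (13) that is linear in $\vartheta$ expresses $8d_l$ as a signed sum of three unperturbed positions. By uniqueness of decimal expansions, this sum is $10d_l-d_l-d_l$. The possible tuples $(i,j,i+k,j+k)/d_l$ are

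$$(-1,1,8,10),\qquad(-1,8,1,10),\qquad(-10,-1,-1,8).$$

The first contributes zero to the sum, and each of the others contributes $\vartheta[[a_l,q_l],[a_l,p_l]]$. Thus $G=\frac\vartheta2P+O(\vartheta^2)$.

Since $\Sigma=1$, multiplying the loop by $\vartheta^2$ gives $M=1+\frac12\vartheta^9P+O(\vartheta^{10})$. Proposition 1 applies with $T=\vartheta^9/2$. ∎

**Proof of Corollary 1.** All constructed lines satisfy the hypotheses of Proposition 1 (a). Each function $f_{i_1}\cdots f_{i_j}\mathcal V$ is $O(1+\mathcal V)$, and $1+|x|$ changes by a bounded factor in one period. Hence (10) holds for $\varphi=\mathcal V$ with $W_k=C(1+\mathcal V(x_k))$. There is thus a number $\theta$, tending to zero with $T$, such that for small $T$

$$|\varphi_k-\mathcal V(x_k)|\le\theta(1+\mathcal V(x_k)),\qquad\mathbb E[\varphi_{k+1}\mid\mathcal F_k]\le(1-\lambda T/2)\varphi_k+\theta T.$$

Iterating from $\mathbb E\varphi_0=\mathcal V(x(0))$ gives the claim. ∎

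**Proof of Theorem 2.** (a) Let $P=\sum_lP_l$. Fix a horizon $\tau$, a tolerance $\varepsilon$, a bound on $d$, and bounds on the finitely many derivatives of $f$ that are used. We construct one line with $NT\le\varepsilon$ whose error exceeds $3\varepsilon$ with probability at most $2\varepsilon$. A diagonal sequence then realizes $P$.

Choose a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. For $T\le\delta$, define

$$z_{lj}(t)=\sqrt{T/\delta}\,\sum_k\chi\Big(\frac{t-kT}\delta\Big)e^{-i\omega_{lj}kT}w_k.$$

By the Marcinkiewicz–Zygmund inequality, each moment of $z_{lj}(t)$, $\delta\dot z_{lj}(t)$ and $\delta^2\ddot z_{lj}(t)$ is bounded uniformly in all parameters. By Sobolev's and Markov's inequalities, there is $R=R(\delta)$ such that all $z_{lj}$ have $C^1[0,\tau]$ norm at most $R$ with probability at least $1-\varepsilon$. This $R$ does not depend on $T$ or on the frequencies.

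As $T\to0$, the joint cumulants of order at least three of the $z_{lj}(t)$ and their conjugates tend to zero, uniformly in $t$. Also $\mathbb E|z_{lj}(t)|^2\to1$. The other covariances converge, up to phases, to the Fourier transform of $\chi^2$ at $\delta$ times a sum or difference of frequencies. By the Riemann–Lebesgue lemma, there is $\Omega=\Omega(\delta)$ such that, for frequencies as in Lemma 6 and all sufficiently small $T$,

$$\sup_t|\mathbb Eh_l(t)-1|\le\sqrt\delta.$$

Divide $[0,\tau]$ into blocks of length $\delta$. The restrictions of $h_l$ to the even blocks are independent, and so are those to the odd blocks. The integral of $|h_l-\mathbb Eh_l|$ over one block is $O(\delta)$ in $L^2$. Doob's inequality therefore gives

$$\Big\|\sup_{t\le\tau}\Big|\int_0^t(h_l-1)\,ds\Big|\Big\|_2=O(\sqrt\delta).$$

Integrate $\int(h_l-1)P_l(f)(\bar x)\,ds$ by parts and apply Gronwall's inequality. The distance between the solutions of (15) and (4) is then at most the sum of these suprema times $C\exp\big(C\sum_l\int_0^\tau h_l\,ds\big)$. The exponent has bounded mean. For small $\delta\le\varepsilon/2$, the distance thus exceeds $\varepsilon$ with probability at most $\varepsilon$.

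Fix such a $\delta$, then $R$ and $\Omega$, and then the $\zeta_{lj}$ and $\omega_{lj}$ of Lemma 6. At the sampling times, the input of that lemma equals

$$u(kT)=\sum_{s=0}^{\lceil\delta/T\rceil}\Big[\sqrt{T/\delta}\;\chi(sT/\delta)\sum_{l,j}\mathrm{Re}\big(\zeta_{lj}e^{i\omega_{lj}sT}\big)\Big]w_{k-s}.$$

Holding these values gives a delay line with $NT\le2\delta$. On the event where the $z_{lj}$ are bounded by $R$ in $C^1$, the hold changes the input, and hence the solution, by $O(T)$. Taking $T$ small completes the proof of (a).

(b) By Lemma 7, there are finitely many compactly supported fields $g_j=\sum_i\Theta_{ij}f_i$ and a sum $P$ of terms (5) with $P(g)=F$. Apply part (a) to the system with drift $f_0$ and input fields $g_j$. ∎
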